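# THE PRICE OF BANG-BANG CONTROLS IN SINGULAR ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed control of a semilinear Poisson equation in dimension two or three, with controls in $[-1,1]$ and no Tikhonov term. The data are smooth, and the cost integrand has a positive second derivative in the state. The reference control $\bar u$ is stationary and satisfies the sufficient second order condition of Casas; nothing is assumed about its switching set. Among the bang-bang controls whose states are near that of $\bar u$ and whose switching surfaces have area at most $P$, we prove that the least cost exceeds that of $\bar u$ by $(C+o(1))P^{-4}$. The constant is given by an integral over the singular set $\{|\bar u|<1\}$, and we bound the integrand explicitly from both sides. The bounds coincide where $\bar u=0$. On that set we also prove that the optimal bang-bang controls for a vanishing perimeter penalty become, locally and in measure, flat parallel layers of an explicit width.

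**Key words.** optimal control, semilinear elliptic equation, singular controls, bang-bang controls, second order conditions, perimeter penalization, pattern formation

**AMS subject classifications.** 49K20, 49J30, 49Q20, 35J61

## 1. Introduction

This paper determines how much is lost by insisting on a bang-bang control when the optimal control of an elliptic problem is not bang-bang. Without a Tikhonov term, an optimal control takes its extreme values wherever the adjoint state is nonzero. But the adjoint state may vanish on a set of positive measure, even for a linear equation and a constant target. An on-off device can imitate the intermediate values taken there only by switching rapidly. For ODEs this effort is measured by the number of switching points, and for PDEs by the area of the switching surfaces. We ask how the loss depends on this area and what the best switching patterns look like.

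Casas [6] introduced a sufficient second order condition for these problems in which coercivity is measured by the $L^2$ norm of the linearized state. Later work reduced the cone of directions [7] and gave quantitative tests for the condition [13]. Sharper conditions are known under structural hypotheses that exclude singular sets [8, 9], and growth in a norm of the control is impossible in their presence [8, 12]. The condition of [6] allows singular sets. Moreover, its norm remains small under rapid switching, which makes it the natural tool for our question.

In mixed-integer control, rounding methods produce bang-bang controls whose cost tends to the relaxed optimum, with upper estimates of the error in terms of the mesh size [15, 19, 23]. Problems with a fixed perimeter penalty are studied in [3, 18, 20]. For ODEs, [5] bounds the error caused by a vanishing total variation penalty. We know of no earlier result for PDEs that identifies the order of the loss, its leading coefficient, or the optimal pattern.

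In section 2 we obtain the order and the coefficient. We assume smooth data, dimension two or three, a cost integrand $L$ with $L_{yy}>0$, and the condition of [6]. For controls in $[-1,1]$, states near $\bar y$, and switching area at most $P$, the least loss is

$$\frac{1}{240\,P^4}\left(\int_{\{|\bar u|<1\}}L_{yy}(x,\bar y)^{1/5}\,\Theta(\bar u)\,dx\right)^5+o(P^{-4}),$$

where the function $\Theta$ depends only on the dimension. The singular set may be any measurable set, and $\bar u$ need not have bounded variation. This generality comes from a rounding lemma related to the Markov moment problem [17]. The use of a cell problem follows the study of energy driven patterns in [1, 2].

In section 3 we prove that $1-\theta^2\le\Theta(\theta)\le(1-\theta^2)^{2/5}$, and that the optimal patterns are asymptotically laminar where $\bar u=0$. The exact value of $\Theta(\theta)$ for $0<|\theta|<1$ is left open. For related energies, optimality of layers is known in one dimension [22], in thin domains [21], and for certain power law kernels in perturbative regimes [11]. Our argument has no small parameter. It uses an auxiliary function in the style of the linear programming bounds of [10], together with the relation between perimeter and autocorrelation [14, 16]. Section 4 records the sharp inequalities for periodic patterns that result.

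## 2. A control problem with a switching cost

The problem without switching cost is

$$(\mathrm P)\qquad \min_{u\in\mathcal U_{ad}}J(u)=\int_\Omega L(x,y_u(x))\,dx,\qquad \mathcal U_{ad}=\{u\in L^\infty(\Omega):|u|\le1\},$$

where $y_u$ solves

$$-\Delta y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$

Other constant bounds reduce to $\pm1$ by shifting $f$ and scaling $y$. The following hypotheses hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain with a boundary $\Gamma$ of class $C^4$.

**(A2)** $f\in C^3(\bar\Omega\times\mathbb R)$ and $f_y\ge0$.

**(A3)** $L\in C^3(\bar\Omega\times\mathbb R)$ and $L_{yy}>0$.

We write $\|\cdot\|_q$ for the $L^q$ norm. The feasible states are bounded in $W^{2,q}(\Omega)$ for every $q<\infty$, and weak convergence in $\mathcal U_{ad}$ implies uniform convergence of the states.

Fix a stationary control $\bar u\in\mathcal U_{ad}$ with state $\bar y$. Thus the adjoint state $\bar\varphi\in H^1_0(\Omega)$ satisfies

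$$-\Delta\bar\varphi+f_y(x,\bar y)\bar\varphi=L_y(x,\bar y),\qquad \bar u\bar\varphi=-|\bar\varphi|. \tag{2.2}$$

Elliptic regularity gives $\bar\varphi\in H^4(\Omega)$. Let $z_v\in H^1_0(\Omega)$ solve $-\Delta z+f_y(x,\bar y)z=v$. By [6, Lemma 2.6],

$$\|z_v\|_2\le C\|v\|_1. \tag{2.3}$$

We have $J''(\bar u)v^2=\int_\Omega Fz_v^2\,dx$, where

$$F=L_{yy}(x,\bar y)-\bar\varphi f_{yy}(x,\bar y)\in C(\bar\Omega).$$

Let $C^\tau_{\bar u}$ be the convex cone of all $v\in L^2(\Omega)$ with $v\ge0$ where $\bar u=-1$, $v\le0$ where $\bar u=1$, and $v=0$ where $|\bar\varphi|>\tau$. Our last hypothesis is condition (2.12) of [6].

**(A4)** There are $\delta,\tau>0$ such that $\int_\Omega Fz_v^2\,dx\ge\delta\|z_v\|_2^2$ for all $v\in C^\tau_{\bar u}$.

It holds automatically if $f$ is affine in $y$. Set

$$Z=\{x\in\bar\Omega:\bar\varphi(x)=0\},\qquad S=\{x\in Z\cap\Omega:|\bar u(x)|<1\},\qquad S_0=\{x\in S:\bar u(x)=0\}.$$

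By (2.2), $|\bar u|=1$ a.e. outside the singular set $S$. The compact set $Z$ contains $\Gamma$. On $Z$, the function $F=L_{yy}(x,\bar y)$ takes values in an interval $[a_0,a_1]$ with $a_0>0$. All derivatives of $\bar\varphi$ up to order four vanish a.e. on $Z$.

*Example 2.1.* Take $f=0$ and $L=\frac12(y-y_d)^2$, where $y_d\in C^3(\bar\Omega)$ is harmonic and not identically zero. Then (P) has a unique solution, and (A4) holds. Since $\Delta^2\bar\varphi=\bar u$, the sets $Z$, $S$, and $S_0$ agree up to null sets. Also $\bar\varphi\not\equiv0$, because $y_d$ does not vanish identically on $\Gamma$.

If $y_d$ is small, then $|S|>0$, by an energy argument of the type used in [4]. Take concentric balls $B_r\subset B_R\subset\Omega$ and a cutoff $\zeta$ between them, and put $M(r)=\int_{B_r}\bar\varphi^2$. Testing with $\zeta^4\bar\varphi$ gives

$$\|\Delta(\zeta^2\bar\varphi)\|_2^2+\|\zeta^4\bar\varphi\|_1\le C(R-r)^{-4}M(R).$$

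Since $H^2\subset L^\infty$, it follows that $M(r)\le C(R-r)^{-6}M(R)^{3/2}$. By iteration, $M(R/2)=0$ if $M(R)$ is small enough. Finally, $J(\bar u)\le J(0)$ implies $\|\bar\varphi\|_2\le C\|y_d\|_2$.

For a function $u$ with values $\pm1$, let $\operatorname{Per}(u;A)=\frac12|Du|(A)$ be the area of its switching surface in $A$, and write $\operatorname{Per}(u)=\operatorname{Per}(u;\Omega)$. For $\rho>0$ define

$$\mathcal B_\rho=\{u\in BV(\Omega;\{-1,1\}):\|y_u-\bar y\|_\infty\le\rho\},$$

and consider

$$(\mathrm P_\varepsilon)\qquad m(\varepsilon)=\min_{u\in\mathcal B_\rho}\big\{J(u)-J(\bar u)+\varepsilon\operatorname{Per}(u)\big\}.$$

Bang-bang controls of finite perimeter are weakly dense in $\mathcal U_{ad}$, so $\mathcal B_\rho\ne\emptyset$. A solution exists by compactness in $BV$.

The constraint on the state only selects the local minimum under study. If $\bar u$ is the unique global solution of (P), then $J-J(\bar u)$ is bounded away from zero where this constraint fails. In that case it can be dropped from all our results.

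The behavior of $m$ is governed by a cell problem. Let $Q_K=(-K/2,K/2)^n$. For $|\theta|\le1$ and $a>0$, define

$$\mathcal A_K(\theta)=\{(U,Y)\in BV(Q_K;\{-1,1\})\times L^2(Q_K):-\Delta Y=U-\theta\text{ in }Q_K\},$$

$$E^a_K(U,Y)=\frac1{K^n}\Big(\operatorname{Per}(U;Q_K)+\frac a2\int_{Q_K}Y^2\Big),\qquad e_K(\theta,a)=\min_{\mathcal A_K(\theta)}E^a_K .$$

No boundary condition is imposed. By compactness, the minimum is attained and is lower semicontinuous in $(\theta,a)$. A cube $Q_{K'}$ contains $\lfloor K'/K\rfloor^n$ disjoint translates of $Q_K$, so $\liminf_{K'\to\infty}e_{K'}\ge e_K$. Hence $e=\lim_{K\to\infty}e_K=\sup_Ke_K$ exists.

The substitution $(U,Y)\mapsto(U(\cdot/s),s^2Y(\cdot/s))$ gives $e(\theta,a)=s^{-1}e(\theta,as^5)$. We may therefore define a lower semicontinuous function $\Theta\ge0$ by

$$e(\theta,a)=\frac54\Big(\frac a{60}\Big)^{1/5}\Theta(\theta). \tag{2.4}$$

To bound it, let $U$ alternate between $1$ and $-1$ on parallel layers of widths $(1+\theta)h$ and $(1-\theta)h$. The perimeter per unit volume is $1/h$. The periodic solution $Y$ with mean zero is piecewise quadratic, with mean square $\frac{h^4}{120}(1-\theta^2)^2(1-\theta^2/3)$. Optimizing in $h$ gives

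$$\Theta(\theta)\le(1-\theta^2)^{2/5}. \tag{2.5}$$

Finally, put

$$h(x)=\Big(\frac{60}{F(x)}\Big)^{1/5}\ \text{ on }Z,\qquad g=\frac{\Theta(\bar u)}{h}\ \text{ on }S,\qquad g=0\ \text{ on }\Omega\setminus S,\qquad \kappa=\int_\Omega g\,dx.$$

Thus $e(\bar u,F)=\frac54g$ on $S$.

**Theorem 2.2.** *Let $\bar u$ be stationary and assume* (A1)–(A4). *For every sufficiently small $\rho>0$,*

$$\lim_{\varepsilon\to0}\varepsilon^{-4/5}m(\varepsilon)=\tfrac54\kappa. \tag{2.6}$$

*Moreover, any solutions $u_\varepsilon$ of $(\mathrm P_\varepsilon)$ satisfy*

$$\varepsilon^{1/5}\operatorname{Per}(u_\varepsilon;\cdot)\overset{*}{\rightharpoonup}g\,dx\ \text{ in }C(\bar\Omega)^*,\qquad \varepsilon^{-4/5}\big(J(u_\varepsilon)-J(\bar u)\big)\to\tfrac14\kappa. \tag{2.7}$$

Five lemmas precede the proof. If $|S|>0$, a small $L^2$ ball around $\bar u$ contains no bang-bang control. We therefore first need the growth estimate of [6] in a neighborhood of the state. Such versions are known [7], and we include the short argument.

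**Lemma 2.3.** *There is $\rho_0>0$ such that the following holds. If $u\in\mathcal U_{ad}$, $v=u-\bar u$, $w=y_u-\bar y$, and $\|w\|_\infty\le\rho_0$, then*

$$\Big|J(u)-J(\bar u)-\int_\Omega\bar\varphi v-\frac12\int_\Omega Fz_v^2\Big|\le C\|w\|_\infty\|z_v\|_2^2, \tag{2.8}$$

$$J(u)-J(\bar u)\ge\frac12\int_\Omega|\bar\varphi||v|+\frac\delta8\|z_v\|_2^2. \tag{2.9}$$

*Proof.* Taylor's formula gives

$$-\Delta w+f_y(x,\bar y)w=v-\tfrac12f_{yy}(x,\bar y)w^2+O(|w|^3).$$

Hence $\|w-z_v\|_2\le C\|w\|_\infty\|w\|_2$, and $\|w\|_2$ and $\|z_v\|_2$ are comparable when $\rho_0$ is small. Testing this equation with $\bar\varphi$ and expanding $L$, we obtain

$$J(u)-J(\bar u)=\int\bar\varphi v+\frac12\int Fw^2+O\Big(\int|w|^3\Big).$$

This proves (2.8).

Let $\Lambda=\int\bar\varphi v=\int|\bar\varphi||v|$. Then $\Lambda=\int L_y(x,\bar y)z_v\le C\rho_0$. Write $v=v'+v''$, where $v'=v\chi_{\{|\bar\varphi|\le\tau\}}\in C^\tau_{\bar u}$. By (2.3),

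$$\|z_{v''}\|_2\le C\Lambda/\tau. \tag{2.10}$$

Hypothesis (A4) and Young's inequality give $\int Fz_v^2\ge\frac\delta2\|z_v\|_2^2-C\Lambda^2$. Inserting this in (2.8) and decreasing $\rho_0$ proves (2.9). ∎

From now on $0<\rho\le\rho_0$. The next lemma turns a control that is nearly bang-bang into one that is exactly bang-bang. By a grid of size $s$ we mean a tiling of $\mathbb R^n$ by cubes of side $s$ parallel to the axes.

**Lemma 2.4.** *Fix a grid of size $s\le1$.*

(i) *Suppose that $r\in L^2(\Omega)$ satisfies $\int_{Q\cap\Omega}rq=0$ for every cube $Q$ of the grid and every polynomial $q$ of degree at most three. Then*

$$\|z_r\|_2\le Cs^2\|r\|_2,\qquad \Big|\int_\Omega\bar\varphi r\Big|\le Cs^4\|r\|_2.$$

(ii) *Let $\tilde u\in\mathcal U_{ad}$ and $\hat u\in BV(\Omega;\{-1,1\})$. There is $u\in BV(\Omega;\{-1,1\})$ such that $r=u-\tilde u$ satisfies the hypothesis of* (i) *and*

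$$\|u-\tilde u\|_1\le3\|\hat u-\tilde u\|_1,\qquad \operatorname{Per}(u)\le\operatorname{Per}(\hat u)+C/s.$$

*The constants do not depend on $s$, $r$, $\tilde u$, or $\hat u$.*

*Proof.* (i) Let $\psi\in H^j(\Omega)$ with $j=2$ or $4$. Extend it to $\mathbb R^n$ and approximate it by a polynomial on each cube. The Bramble–Hilbert lemma yields $|\int r\psi|\le Cs^j\|r\|_2\|\psi\|_{H^j}$. The choice $\psi=\bar\varphi$ gives the second estimate. For the first, use $\int z_rv=\int rz_v$ and $\|z_v\|_{H^2}\le C\|v\|_2$.

(ii) We work on one set $D=Q\cap\Omega\ne\emptyset$. Let $c$ be the center of $Q$ and put $w(x)=1+((x_1-c_1)/s)^4$, so that $1\le w\le2$ on $Q$. Let $u$ minimize

$$\int_Dw\,|u-\hat u|=\int_Dw\,(1-\hat uu)$$

among the functions with $|u|\le1$ whose moments of order at most three on $D$ equal those of $\tilde u$. A minimizer exists by weak compactness. Comparison with $\tilde u$ gives $\int_D|u-\hat u|\le2\int_D|\tilde u-\hat u|$, which implies the first estimate.

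The cost and the moments map $\{|u|\le1\}$ affinely onto a finite-dimensional convex set. Separate this set from the half-line of points with the prescribed moments and smaller cost. We obtain $\lambda\ge0$ and a polynomial $q$ of degree at most three, not both zero, such that $u$ maximizes $\int_D(q+\lambda w\hat u)u$ subject only to $|u|\le1$. Since $w$ has degree four, neither $q+\lambda w$ nor $q-\lambda w$ is the zero polynomial. Therefore $u=\operatorname{sign}(q+\lambda w\hat u)\in\{-1,1\}$ a.e.

Let $A_\pm$ be the union, over these cubes, of the sets $\{x\in Q:q\pm\lambda w>0\}$. Then $A_-\subset A_+$, and in $\Omega$

$$\{u=1\}=(\{\hat u=1\}\cap A_+)\cup A_-.$$

On a line parallel to an axis, $\chi_{A_\pm}$ has at most six jumps per cube, counting the faces. There are at most $Cs^{-n}$ cubes, so $A_\pm$ has perimeter at most $C/s$. Subadditivity of the perimeter under unions and intersections completes the proof. ∎

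For $\zeta\in C_c^\infty(Q_1)$ we write $\zeta_K=\zeta(\cdot/K)$.

**Lemma 2.5.** *Given $\zeta\in C_c^\infty(Q_1)$ and $M>0$, there are numbers $\eta_K$, tending to zero as $K\to\infty$, with the following property. If $|\theta|\le1$, $(U,Y)\in\mathcal A_K(\theta)$, and $\int_{Q_K}Y^2\le MK^n$, then $W=\zeta_KY$ belongs to $H^2(\mathbb R^n)$ and*

$$|W|\le\eta_KK^2,\qquad |\Delta W+\zeta_K(U-\theta)|\le\eta_K.$$

*Proof.* The function $\psi(X)=K^{-2}Y(KX)$ satisfies $|\Delta\psi|\le2$ in $Q_1$ and $\|\psi\|_{L^2(Q_1)}\le\sqrt M K^{-2}$. By interior estimates these functions are bounded in $W^{2,4}_{loc}(Q_1)$. By compact embedding they tend to zero in $C^1$ on the support of $\zeta$, uniformly in $(\theta,U,Y)$. At the point $KX$, the two quantities to be estimated are $K^2\zeta\psi$ and $2\nabla\zeta\cdot\nabla\psi+\psi\Delta\zeta$. ∎

The length scale of the problem is $\ell=\varepsilon^{1/5}$.

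**Lemma 2.6.** *We have $\limsup_{\varepsilon\to0}\varepsilon^{-4/5}m(\varepsilon)\le\frac54\kappa$.*

*Proof.* Fix $0<\sigma<1/4$. In this proof the constants $C$ are independent of $\sigma$ and $\ell$, and $o(\cdot)$ refers to $\ell\to0$ with $\sigma$ fixed.

Choose $\zeta\in C_c^\infty(Q_1)$ with $0\le\zeta\le1-\sigma$ and $\int_{Q_1}(1-\zeta)\le2\sigma$. By (2.5), all cell minimizers with $a\in[a_0,a_1]$ satisfy the hypothesis of Lemma 2.5 with one constant $M$. Fix $K\ge1/\sigma$ such that $\eta_K\le\sigma^2/3$.

*Step 1: selection of cubes.* Take a grid of size $K\ell$. For a cube $Q\subset\Omega$, let $\pi_Q\bar u$ be the $L^2(Q)$ projection of $\bar u$ onto the polynomials of degree at most three. Put $S_\sigma=\{x\in S:|\bar u(x)|\le1-\sigma\}$. Let $G_\ell$ consist of the points $x\in S_\sigma$ whose cube $Q$ lies in $\Omega$ and satisfies

$$\|\pi_Q\bar u-\bar u(x)\|_{L^\infty(Q)}\le\sigma^2/3.$$

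The Lebesgue differentiation theorem gives $|S_\sigma\setminus G_\ell|\to0$.

Call $Q$ *active* if $|Q\cap G_\ell|\ge|Q|/2$, and let $A_\ell$ be the union of the active cubes. The cube averages of $\chi_{G_\ell}$ converge to $\chi_{S_\sigma}$ in $L^1$, so $|A_\ell\triangle S_\sigma|\to0$. In each active cube choose $x_Q\in Q\cap G_\ell$ at which $g$ does not exceed its average over $Q\cap G_\ell$. Since $g$ is bounded,

$$\sum_{Q\text{ active}}|Q|\,g(x_Q)\le\kappa+o(1). \tag{2.11}$$

Put $\theta_Q=\bar u(x_Q)$, and let $(U_Q,Y_Q)$ attain $e_K(\theta_Q,F(x_Q))$. This value is at most $\frac54g(x_Q)$.

*Step 2: a nearly bang-bang control.* Choose $u_0\in BV(\Omega;\{-1,1\})$, independent of $\ell$, with $\|u_0-\bar u\|_{L^1(\Omega\setminus S_\sigma)}\le C\sigma$. On an active cube with center $c_Q$, write $X=(x-c_Q)/\ell$ and define

$$\psi=\ell^2(\zeta_KY_Q)(X),\qquad \tilde u=\pi_Q\bar u-\Delta\psi+f_y(x,\bar y)\psi,\qquad \hat u=U_Q(X).$$

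Outside $A_\ell$ put $\psi=0$, $\tilde u=\bar u$, and $\hat u=u_0$. For small $\ell$, Lemma 2.5 shows that on each active cube

$$\big|\tilde u-(1-\zeta_K)\theta_Q-\zeta_KU_Q\big|\le\sigma^2.$$

Also $|(1-\zeta_K)\theta_Q+\zeta_KU_Q|\le1-\sigma(1-\zeta_K)\le1-\sigma^2$. Hence, for small $\ell$,

$$\tilde u\in\mathcal U_{ad},\qquad \|\tilde u-\hat u\|_1\le C\sigma,\qquad \|\psi\|_2\le C\ell^2.$$

The faces of the active cubes have total area at most $C/(K\ell)\le C\sigma/\ell$. By (2.11) and the continuity of $F$,

$$\ell\operatorname{Per}(\hat u)+\frac1{2\ell^4}\int_\Omega F\psi^2\le\frac54\kappa+C\sigma+o(1). \tag{2.12}$$

Let $r=\pi_Q\bar u-\bar u$ on the active cubes and $r=0$ elsewhere. Then $\|r\|_2\to0$, and Lemma 2.4(i) gives

$$\|z_{\tilde u-\bar u}-\psi\|_2=\|z_r\|_2=o(\ell^2). \tag{2.13}$$

The function $\bar\varphi$ and its derivatives vanish a.e. on at least half of each active cube. Four applications of the Poincaré inequality yield

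$$\Big|\int_\Omega\bar\varphi(\tilde u-\bar u)\Big|\le C(K\ell)^4\|D^4\bar\varphi\|_{L^2(A_\ell\setminus Z)}=o(\ell^4), \tag{2.14}$$

because $|A_\ell\setminus Z|\to0$.

*Step 3: rounding.* Apply Lemma 2.4(ii) with $s=\sigma^{-1/10}\ell$. The resulting control $u$ satisfies $\|u-\tilde u\|_2\le C\sigma^{1/2}$. Therefore

$$\Big|\int\bar\varphi(u-\tilde u)\Big|\le C\sigma^{1/10}\ell^4,\qquad \|z_{u-\tilde u}\|_2\le C\sigma^{3/10}\ell^2,\qquad \ell\operatorname{Per}(u)\le\ell\operatorname{Per}(\hat u)+C\sigma^{1/10}.$$

In particular $\|z_{u-\bar u}\|_2\le C\ell^2$. Thus $u\rightharpoonup\bar u$ and $y_u\to\bar y$ uniformly, so $u\in\mathcal B_\rho$ for small $\ell$. Combining these estimates with (2.8) and (2.12)–(2.14), we get

$$\ell^{-4}m(\ell^5)\le\tfrac54\kappa+C\sigma^{1/10}+o(1).$$

Let $\ell\to0$ and then $\sigma\to0$. ∎

The lower bound must deal with the possibility that $F$ is negative away from $Z$. Here the convexity of the cone in (A4) is used.

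**Lemma 2.7.** *Let $\ell_k\to0$ and $u_k\in\mathcal B_\rho$ satisfy $J(u_k)-J(\bar u)\le C\ell_k^4$. Along a subsequence, $\psi_k=\ell_k^{-2}z_{u_k-\bar u}$ converges weakly in $L^2(\Omega)$ to some $\psi$. For a positive function $b\in C(\bar\Omega)$, define measures on $\Omega$ by*

$$\mu_k^b=\ell_k\,b\operatorname{Per}(u_k;\cdot)+\tfrac12F_+(\psi_k-\psi)^2dx,\qquad F_+=\max\{F,0\}.$$

*Along this subsequence,*

$$\ell_k^{-4}\big(J(u_k)-J(\bar u)\big)+\ell_k\operatorname{Per}(u_k)\ge\mu^1_k(\Omega)-o(1), \tag{2.15}$$

$$\liminf_{k\to\infty}\mu_k^b(\Omega)\ge\frac54\int_\Omega b^{4/5}g\,dx. \tag{2.16}$$

*Proof.* Let $v_k=u_k-\bar u$. By (2.9), $\psi_k$ is bounded in $L^2$ and $\int|\bar\varphi||v_k|\le C\ell_k^4$. It follows that $v_k\rightharpoonup0$, so $z_{v_k}$ and $y_{u_k}-\bar y$ tend to zero uniformly. By (2.10), $\ell_k^{-2}z_{v_k''}\to0$ in $L^2$. Hence $\psi$ lies in the weak closure of the convex set $\{z_v:v\in C^\tau_{\bar u}\}$, which equals its strong closure. Thus (A4) gives $\int F\psi^2\ge0$.

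The set $\{F\le0\}$ is compact and disjoint from $Z$. Choose an open set $O\Subset\Omega\setminus Z$ containing it. Since $\|v_k\|_{L^1(O)}\le C\ell_k^4$, estimate (2.3) gives $\ell_k^{-2}z_{v_k\chi_O}\to0$ in $L^2$. The remaining part of $\psi_k$ is bounded in $L^2$ and solves the homogeneous linearized equation in $O$, so it is precompact in $L^2_{loc}(O)$. Therefore $\psi_k\to\psi$ in $L^2(\{F\le0\})$, and

$$\int F\psi_k^2=\int F\psi^2+\int F(\psi_k-\psi)^2+o(1)\ge\int F_+(\psi_k-\psi)^2-o(1).$$

Together with (2.8) and $\int\bar\varphi v_k\ge0$, this proves (2.15).

Fix $K$ and put

$$\mathcal E_k(x)=(K\ell_k)^{-n}\mu_k^b\big((x+\ell_kQ_K)\cap\Omega\big).$$

Fubini's theorem gives $\int_S\mathcal E_k\le\mu_k^b(\Omega)$. Let $x\in S$ be an $L^2$ Lebesgue point of both $\bar u$ and $\psi$. On $Q_K$, set $U_k=u_k(x+\ell_k\cdot)$ and $Y_k=(\psi_k-\psi)(x+\ell_k\cdot)$. The functions $\bar u(x+\ell_k\cdot)$ and $\psi(x+\ell_k\cdot)$ converge to constants in $L^2(Q_K)$. Hence

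$$\Delta Y_k+U_k-\bar u(x)\to0\quad\text{in distributions on }Q_K.$$

Recall that $F(x)>0$. By compactness and lower semicontinuity we obtain the following fact.

$(*)$ *Along any subsequence on which $\mathcal E_k(x)$ has a finite limit, $U_k$ has an $L^1(Q_K)$ cluster point $U$, and there is $Y$ such that*

$$(U,Y)\in\mathcal A_K(\bar u(x)),\qquad b(x)\,E_K^{F(x)/b(x)}(U,Y)\le\lim\mathcal E_k(x).$$

By Fatou's lemma, $\liminf\mu_k^b(\Omega)\ge\int_Sb\,e_K(\bar u,F/b)\,dx$. Letting $K\to\infty$ and using (2.4) proves (2.16). ∎

*Proof of Theorem 2.2.* Let $\varepsilon_k=\ell_k^5\to0$ and $u_k=u_{\varepsilon_k}$. By Lemma 2.6, Lemma 2.7 applies to this sequence. Along the subsequence it provides, the choice $b=1$ gives

$$\tfrac54\kappa\le\liminf\mu^1_k(\Omega),\qquad \mu^1_k(\Omega)-o(1)\le\ell_k^{-4}m(\varepsilon_k)\le\tfrac54\kappa+o(1).$$

Since the sequence $\varepsilon_k$ was arbitrary, (2.6) follows. Along the subsequence we also have

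$$\mu_k^1(\Omega)\to\tfrac54\kappa. \tag{2.17}$$

Now take $b=1+t\eta$, with $\eta\in C(\bar\Omega)$ and $|t|$ small. Subtracting (2.17) from (2.16) gives

$$\liminf_{k\to\infty}\ t\,\ell_k\int_\Omega\eta\,d\operatorname{Per}(u_k;\cdot)\ge\frac54\int_\Omega\big((1+t\eta)^{4/5}-1\big)g=t\int_\Omega\eta g+O(t^2).$$

Letting $t\to0$ from both sides proves the first limit in (2.7). In particular $\varepsilon^{1/5}\operatorname{Per}(u_\varepsilon)\to\kappa$, and the second limit follows from (2.6). ∎

**Corollary 2.8.** *Under the assumptions of Theorem 2.2, let*

$$\mathcal G(P)=\inf\{J(u)-J(\bar u):u\in\mathcal B_\rho,\ \operatorname{Per}(u)\le P\}.$$

*Then*

$$\lim_{P\to\infty}P^4\mathcal G(P)=\frac{\kappa^5}4=\frac1{240}\Big(\int_SL_{yy}(x,\bar y)^{1/5}\,\Theta(\bar u)\,dx\Big)^5.$$

*Proof.* Given $\eta>0$, take $\varepsilon=((\kappa+\eta)/P)^5$. By (2.7), $\operatorname{Per}(u_\varepsilon)\le P$ for large $P$, and $\limsup P^4\mathcal G(P)\le\frac14\kappa(\kappa+\eta)^4$.

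If $\kappa>0$, the lower bound follows from $\mathcal G(P)\ge m(\varepsilon)-\varepsilon P$ with $\varepsilon=(\kappa/P)^5$. If $\kappa=0$, it follows from $\mathcal G\ge0$, which is a consequence of (2.9). ∎

## 3. The sharp constant and the optimal pattern

We now bound $\Theta$ from below and solve the cell problem for $\theta=0$.

Let $\mathcal X$ be the set of measurable functions $U:\mathbb R^n\to\{-1,1\}$, with the bounded metric $\int|U-U'|e^{-|X|}dX$. Convergence in this metric is convergence in $L^1_{loc}$. Functions with values $\pm1$ defined on a subset of $\mathbb R^n$ are extended by $1$. The laminates of width $h$ form the set

$$\mathcal L_h=\big\{X\mapsto\operatorname{sign}\sin(\pi\,\nu\cdot X/h+t):|\nu|=1,\ t\in\mathbb R\big\}.$$

It depends continuously on $h>0$ in the Hausdorff distance.

**Theorem 3.1.** *For $n\in\{2,3\}$ and $|\theta|\le1$,*

$$1-\theta^2\le\Theta(\theta)\le(1-\theta^2)^{2/5}.$$

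*In particular, $\Theta(0)=1$.*

**Theorem 3.2.** *Under the assumptions of Theorem 2.2, any solutions $u_\varepsilon$ of $(\mathrm P_\varepsilon)$ satisfy*

$$\lim_{\varepsilon\to0}\int_{S_0}\operatorname{dist}\big(u_\varepsilon(x+\varepsilon^{1/5}\,\cdot),\ \mathcal L_{h(x)}\big)\,dx=0.$$

Thus, around most points of $S_0$, the control $u_\varepsilon$ is close to a system of flat parallel layers of width $(60\varepsilon/L_{yy})^{1/5}$. Their direction may depend on $x$ and $\varepsilon$.

The proofs use an auxiliary function and an auxiliary measure. The function is

$$\phi(t)=\frac{1-t}{16}-\frac{(1-t)^3}{24},\qquad 0\le t\le1.$$

It is positive on $[0,1)$ and vanishes at $1$. Moreover,

$$2\int_0^1\phi\,dt=\frac1{24},\qquad 4\int_0^1t\phi\,dt=\frac1{30}. \tag{3.1}$$

Integration by parts shows that the bounded function $\Phi(k)=2\int_0^1\phi(t)\cos kt\,dt$ satisfies

$$\Phi(k)=-2\int_0^1t\phi'(t)\frac{\sin kt}{kt}\,dt=\frac{1-\cos k}{2k^4}-\frac{1+\cos k}{8k^2}. \tag{3.2}$$

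Consequently,

$$1=k^4\Phi(k)+\Big(1+\frac{k^2}4\Big)\cos^2\frac k2. \tag{3.3}$$

The last term vanishes at the odd multiples of $\pi$, which are the frequencies of a laminate of width one.

The measure $\mathsf m$ is the distribution of the first $n$ coordinates of a uniformly distributed point on the unit sphere of $\mathbb R^3$. This is where $n\le3$ is needed. By Archimedes' theorem, $\nu\cdot\omega$ is uniformly distributed on $[-1,1]$ under $\mathsf m$ for every unit vector $\nu$. Hence, for $\xi\in\mathbb R^n$,

$$\int e^{i\xi\cdot\omega}\,d\mathsf m(\omega)=\frac{\sin|\xi|}{|\xi|},\qquad \int|\xi\cdot\omega|\,d\mathsf m(\omega)=\frac{|\xi|}2. \tag{3.4}$$

Given $h>0$, let $\gamma$ be the Schwartz function for which $V\mapsto\gamma*V$ has Fourier multiplier $\cos(h|\xi|/2)e^{-|\xi|^2}$. For a bounded function $V$ on $\mathbb R^n$, define

$$N_V(X)=|\gamma*V(X)|^2+\int_0^1\!\!\int\phi(t)\big[V(X)-V(X+\tfrac{ht}2\omega)\big]\big[V(X)-V(X-\tfrac{ht}2\omega)\big]\,d\mathsf m(\omega)\,dt.$$

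If $V\in\mathcal X$, the product of the two brackets is $0$ or $4$, so $N_V\ge0$.

**Lemma 3.3.** *Let $a>0$, $h=(60/a)^{1/5}$, and $|\theta|\le1$. Suppose that pairs $(U,Y)=(U_K,Y_K)\in\mathcal A_K(\theta)$ are given for a sequence $K\to\infty$, with $E_K^a(U,Y)$ bounded. Then*

$$\liminf_{K\to\infty}E^a_K(U,Y)\ge\frac5{4h}(1-\theta^2). \tag{3.5}$$

*If $\theta=0$ and $E^a_K(U,Y)\to5/(4h)$, then $K^{-n}\int_{Q_K}N_U\to0$.*

*Proof.* Fix $\sigma>0$ and $\zeta\in C_c^\infty(Q_1)$ with $0\le\zeta\le1$ and $\int_{Q_1}(1-\zeta)\le\sigma$. Put $W=\zeta_KY$ and $V=\zeta_K(U-\theta)$. Lemma 2.5 gives

$$K^{-n}\|\Delta W+V\|_2^2\to0. \tag{3.6}$$

Let $p=K^{-n}\operatorname{Per}(U;Q_K)$. With the unitary Fourier transform, (3.4) shows that the averaged autocorrelation of $V$ is

$$c(r):=K^{-n}\iint V(X+r\omega)V(X)\,dX\,d\mathsf m=K^{-n}\int\frac{\sin r|\xi|}{r|\xi|}\,|\hat V(\xi)|^2d\xi. \tag{3.7}$$

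We have $(U-\theta)^2=1-\theta^2+2\theta\Delta Y$. Also $K^{-n}\int\zeta_K^2\Delta Y=K^{-n}\int Y\Delta(\zeta_K^2)\to0$. Therefore

$$c(0)\ge(1-\theta^2)(1-2\sigma)-o(1). \tag{3.8}$$

Next we bound the slope of $c$. For $r,s\ge0$,

$$c(r+s)-c(r)=K^{-n}\iint\big[V(X+s\omega)-V(X)\big]\,(\zeta_KU-\theta\zeta_K)(X-r\omega)\,dX\,d\mathsf m.$$

Since $|\zeta_KU|\le1$, the second identity in (3.4) bounds the absolute value of the contribution of $\zeta_KU$ by

$$\frac s2K^{-n}|DV|(\mathbb R^n)\le s\,(p+C_\zeta/K).$$

In the contribution of $\theta\zeta_K$, we move the difference onto $\zeta_K$ and obtain the bound $sC_\zeta/K$. Thus $c$ is Lipschitz with constant $p'=p+2C_\zeta/K$. It follows that

$$D(r)=c(r)-c(0)+p'r$$

is Lipschitz, nonnegative, and nondecreasing.

Multiply (3.3), with $k=h|\xi|$, by $K^{-n}|\hat W|^2$ and integrate. Since $|\xi|^4e^{-2|\xi|^2}\le1$, we get

$$K^{-n}\int_{Q_K}Y^2\ge K^{-n}\|W\|_2^2\ge h^4K^{-n}\int\Phi(h|\xi|)\,|\widehat{\Delta W}|^2d\xi+K^{-n}\|\gamma*\Delta W\|_2^2.$$

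Both multipliers on the right are bounded. By (3.6), we may therefore replace $-\Delta W$ by $V$, with an error $o(1)$. From (3.2), (3.7), and (3.1),

$$\begin{aligned}K^{-n}\int\Phi(h|\xi|)|\hat V|^2d\xi&=2\int_0^1\phi(t)\,\frac{d}{dt}\big(t\,c(ht)\big)\,dt\\&=\frac{c(0)}{24}-\frac{p'h}{30}+2\int_0^1\phi(t)\,\frac d{dt}\big(tD(ht)\big)\,dt\\&\ge\frac{c(0)}{24}-\frac{p'h}{30}+2\int_0^1\phi(t)D(ht)\,dt.\end{aligned}$$

Insert this in the preceding estimate, multiply by $a/2$, and add $p$. Because $ah^5=60$, the perimeter terms cancel up to $o(1)$. What remains is

$$E^a_K(U,Y)\ge\frac5{4h}c(0)+\frac a2K^{-n}\|\gamma*V\|_2^2+ah^4\int_0^1\phi(t)D(ht)\,dt-o(1). \tag{3.9}$$

Now (3.5) follows from (3.8), since $\sigma$ is arbitrary.

Suppose that $\theta=0$ and $E_K^a(U,Y)\to5/(4h)$. Expanding the product gives

$$\begin{aligned}&K^{-n}\iint[V(X)-V(X+r\omega)][V(X)-V(X-r\omega)]\,dX\,d\mathsf m\\&\qquad=c(0)-2c(r)+c(2r)=D(2r)-2D(r)\le D(2r).\end{aligned}$$

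Hence (3.8) and (3.9) imply $K^{-n}\int_{\mathbb R^n}N_V\le C\sigma+o(1)$, with $C$ independent of $\sigma$.

Let $U'=U\chi_{Q_K}$. Since $N$ is quadratic and $\gamma$ is integrable,

$$\|N_{U'}-N_V\|_1\le C\|U'-V\|_1\le C\sigma K^n.$$

The shifts in $N$ are bounded and $\gamma$ decays rapidly, so $\|N_{U'}-\chi_{Q_K}N_U\|_1\le CK^{n-1}$. Therefore $K^{-n}\int_{Q_K}N_U\le C\sigma+o(1)$, which proves the last assertion. ∎

**Lemma 3.4.** *If $U\in\mathcal X$ and $N_U=0$ a.e., then $U\in\mathcal L_h$.*

*Proof.* The image of $\phi(t)\,dt\,d\mathsf m$ under $(t,\omega)\mapsto ht\omega/2$ has a positive density on the ball $|\xi|<h/2$. Thus, for almost all $(X,\xi)$ with $|\xi|<h/2$,

$$U(X+\xi)=U(X-\xi)\quad\Longrightarrow\quad U(X)=U(X+\xi). \tag{3.10}$$

Let $E_\pm$ be the set of points where $\{U=\pm1\}$ has density one. Take $X_1,X_2\in E_+$ with $|X_1-X_2|<h$. For every $X$ close enough to their midpoint, the set of $\xi$ with $|\xi|<h/2$ and $U(X\pm\xi)=1$ has positive measure. By (3.10), $U=1$ a.e. near the midpoint.

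The case $X_1=X_2$ shows that $E_+$ is open. For any open ball $B$ of diameter $h$, the set $E_+\cap B$ is then open and midpoint convex, hence convex. The same holds for $E_-\cap B$. These two disjoint convex sets cover $B$ up to a null set. Consequently, either one of them is $B$, or they are the two sides of a hyperplane section of $B$.

Let $\Sigma=\mathbb R^n\setminus(E_+\cup E_-)$. If $\Sigma$ agrees with a hyperplane $H$ near one point of $H$, then overlapping balls show that it agrees with $H$ near every point of $H$. So $\Sigma$ is a union of disjoint hyperplanes, which must be parallel. Therefore $U(X)=U_0(\nu\cdot X)$ for a unit vector $\nu$, and distinct jumps of $U_0$ are at least $h$ apart.

The equation $\gamma*U=0$ now says that the convolution of $U_0(\cdot+h/2)+U_0(\cdot-h/2)$ with a Gaussian vanishes. This convolution is injective on bounded functions, so $U_0(t+h)=-U_0(t)$ a.e. Hence the jumps of $U_0$ form a set $t_0+h\mathbb Z$. ∎

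For $U\in\mathcal X$, define

$$\mathcal D_K(U,h)=K^{-n}\int_{Q_K}\operatorname{dist}\big(U(X+\cdot),\mathcal L_h\big)\,dX.$$

The definition of the metric gives

$$|\mathcal D_K(U,h)-\mathcal D_K(U',h)|\le CK^{-n}\|U-U'\|_{L^1(Q_K)}+C/K. \tag{3.11}$$

**Lemma 3.5.** *For every $\eta>0$ there are $\lambda>0$ and $K_0$ such that, if $K\ge K_0$, $a\in[a_0,a_1]$, and $(U,Y)\in\mathcal A_K(0)$, then*

$$\mathcal D_K\big(U,(60/a)^{1/5}\big)\ge\eta\quad\Longrightarrow\quad E_K^a(U,Y)\ge\frac54\Big(\frac a{60}\Big)^{1/5}+\lambda.$$

*Proof.* Suppose not. Passing to a subsequence on which the parameters $a$ converge and using (3.5), we find a fixed $a$, with $h=(60/a)^{1/5}$, and pairs $(U,Y)\in\mathcal A_K(0)$ with $K\to\infty$ such that

$$E^a_K(U,Y)\to\frac5{4h},\qquad \mathcal D_K(U,h)\ge\frac\eta2.$$

For $V\in\mathcal X$ put

$$\mathcal N(V)=\int N_Ve^{-|X|}dX,\qquad \mathcal P(V)=\int e^{-|X|}\,d\operatorname{Per}(V;\cdot).$$

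The functional $\mathcal N$ is continuous, and by Lemma 3.4 it is positive outside $\mathcal L_h$. The sublevel sets of $\mathcal P$ are compact, and the metric is bounded. Hence for each $\sigma>0$ there is $C_\sigma$ such that

$$\operatorname{dist}(V,\mathcal L_h)\le\sigma+\sigma\mathcal P(V)+C_\sigma\mathcal N(V)\qquad\forall V\in\mathcal X.$$

Apply this to $V=U(X+\cdot)$ and average over $X\in Q_K$. The extended function $U$ has perimeter at most $CK^n$, and $N_U$ is bounded. We obtain

$$\mathcal D_K(U,h)\le C\sigma+CC_\sigma\Big(K^{-n}\int_{Q_K}N_U+\frac1K\Big).$$

The last term tends to zero by Lemma 3.3. For small $\sigma$ this is a contradiction. ∎

*Proof of Theorem 3.1.* The upper bound is (2.5). For the lower bound, apply (3.5) to the cell minimizers and compare with (2.4). ∎

*Proof of Theorem 3.2.* It suffices to argue along a subsequence $u_k$ as in the proof of Theorem 2.2. Write $U^x_k=u_k(x+\ell_k\cdot)$. Given $\eta>0$, take $\lambda$ and $K_0$ from Lemma 3.5. Fix $K\ge K_0$ so large that the term $C/K$ in (3.11) is at most $\eta$, and set

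$$B_k=\{x\in S_0:\mathcal D_K(U^x_k,h(x))\ge2\eta\}.$$

Let $\mathcal E_k$ be as in the proof of Lemma 2.7, with $b=1$. We claim that

$$\liminf_{k\to\infty}\big(\mathcal E_k(x)-\lambda\chi_{B_k}(x)\big)\ge e_K(\bar u(x),F(x))\quad\text{for a.e. }x\in S.$$

Along indices with $x\notin B_k$, this follows from $(*)$. Along indices with $x\in B_k$, the pair $(U,Y)$ given by $(*)$ satisfies $\mathcal D_K(U,h(x))\ge\eta$, by (3.11). By Lemma 3.5 and Theorem 3.1, its energy is at least $e(0,F(x))+\lambda\ge e_K(0,F(x))+\lambda$. This proves the claim.

Fatou's lemma and (2.17) now give

$$\lambda\limsup_{k\to\infty}|B_k|\le\frac54\kappa-\int_Se_K(\bar u,F)\,dx=:\beta_K,$$

and $\beta_K\to0$ as $K\to\infty$.

For fixed $K$, we have $|(S_0+\ell_kX)\triangle S_0|\to0$ uniformly in $X\in Q_K$, and $h$ is uniformly continuous on $Z$. By Fubini's theorem,

$$\int_{S_0}\operatorname{dist}(U^x_k,\mathcal L_{h(x)})\,dx=\int_{S_0}\mathcal D_K(U^x_k,h(x))\,dx+o(1)\le2\eta|\Omega|+C\beta_K/\lambda+o(1).$$

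Let $k\to\infty$, then $K\to\infty$, and finally $\eta\to0$. ∎

Corollary 2.8 and Theorem 3.1 have the following immediate consequence.

**Corollary 3.6.** *Under the assumptions of Theorem 2.2, $\bar u$ is bang-bang if and only if $\mathcal G(P)=o(P^{-4})$. For the tracking cost $L=\frac12(y-y_d)^2$,*

$$\lim_{P\to\infty}P^4\mathcal G(P)\le\frac{|S|^5}{240},$$

*with equality if and only if $\bar u=0$ a.e. on $S$. In particular, equality holds in Example 2.1.*

## 4. Final remarks

Section 3 contains a sharp inequality that does not refer to the control problem. Let $U:\mathbb R^n\to\{-1,1\}$, $n\in\{2,3\}$, be periodic with mean zero and finite perimeter $p$ per unit volume. Let $Y$ be the periodic solution of $-\Delta Y=U$ with mean zero, and denote averages by $\langle\cdot\rangle$. Taking $a=60p^5$ in (3.5) gives

$$p^4\langle Y^2\rangle\ge\frac1{120}.$$

By Lemmas 3.3 and 3.4, equality holds exactly for the laminates of width $1/p$.

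The same idea applies to $\nabla Y$, with a shorter proof. Put $M_rU=\int U(\cdot+r\omega)\,d\mathsf m$. The first identity in (3.4) gives $\langle|\nabla Y|^2\rangle\ge r^2\langle|M_rU|^2\rangle$. We have $U(X)U(X')=1-|U(X)-U(X')|$, and the mean distance between two independent uniform points of $[-1,1]$ is $2/3$. Hence $\langle|M_rU|^2\rangle\ge1-\frac43rp$. The choice $r=1/(2p)$ yields

$$p^2\langle|\nabla Y|^2\rangle\ge\frac1{12},$$

again with equality for laminates. So, at equal volume fractions and in dimensions two and three, laminates of a suitable width minimize the sharp interface Ohta–Kawasaki energy per unit volume among all periodic patterns. This is the energy studied in [1]. The earlier proofs of laminar optimality known to us need one dimension or a thin or small domain; see [21, 22]. We make no claim of priority for this by-product.

The periodic layers used in (2.5) are not optimal for every $\theta$. Consider a cubic array of small balls with period $T$ and volume fraction $t=(1-|\theta|)/2$. Its perimeter per unit volume is $Ct^{1-1/n}/T$. The nonconstant Fourier coefficients of $U$ are at most $2t$ in modulus, so $\langle Y^2\rangle\le Ct^2T^4$. Optimizing in $T$ gives $\Theta(\theta)\le Ct^{(6n-4)/(5n)}$. For small $t$ this is less than the value for layers, which has order $t^{2/5}$. We do not know whether layers remain optimal for small $\theta\ne0$.

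Finally, a bang-bang control that is constant on the cubes of a grid of size $s$ has perimeter at most $C/s$. Under (A1)–(A4), if $|S|>0$, no rounding method on such grids with states near $\bar y$ can therefore have a cost error $o(s^4)$. The regularity $\bar\varphi\in H^4(\Omega)$ was used in an essential way for the upper bound. Rough targets, boundary controls, parabolic equations, and the sparse problem of [6, section 3] are not covered by the results proved here.
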